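\documentclass[11pt, letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}

\title{\Large\bf A short stability proof for iterative distributed moving horizon estimation of linear systems with convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setstretch{1.2}

\begin{abstract}
In this paper, the stability theorem of Li, Bo, Qin and Yin for constrained distributed moving horizon estimation of linear systems is given a short, self-contained proof. As in the original argument, the constraint sets are closed and convex, the true trajectory satisfies them, and the local estimators are iterated to convergence at each sampling instant. The error bound follows from one first-order optimality condition, evaluated at the true trajectory, and the formula for a minimum-norm solution. The printed stability condition has the largest and smallest eigenvalues interchanged, and a two-state example shows that it is not sufficient. The corrected theorem is proved with its constant reduced from $8$ to $1$, and no smaller constant is possible. The same optimality condition also yields the convergence criterion for the iterations.
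\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation (MHE), convex constraints, stability

\section{Introduction}
Large industrial plants are built from units that exchange material and energy, and only a few of their state variables are measured. Partition-based state estimation assigns one estimator to each unit and lets the estimators communicate. Moving horizon estimation (MHE) is a natural choice for these estimators, because physical bounds enter its optimization problem directly \cite{rao}. The bounds, however, make the estimate a nonlinear function of the data even when the plant is linear. Stability can then no longer be read off an error transition matrix.

Non-iterative partition-based MHE schemes were developed in \cite{farina}. In \cite{schneider}, the local estimators are iterated within each sampling period, and conditions for convergence and stability are derived. Li, Bo, Qin and Yin \cite{li} added penalties and constraints on the system disturbances. They obtained two distributed MHE (DMHE) schemes: the unconstrained DMHE-1 and the constrained DMHE-2. Their main result \cite[Theorem~5]{li} is the asymptotic stability of DMHE-2, and the argument has two stages. First, following \cite{schneider}, the iteration is identified with a scaled gradient projection method, and a convergence theorem from \cite{bertsekas} is invoked. Second, the optimal cost is bounded from above and from below, in the manner of \cite{alessandri,battistelli}. The second stage uses $\|a+b\|^2\le 2\|a\|^2+2\|b\|^2$ three times, together with an inequality from \cite{battistelli}, and leaves a factor $8$ in the stability condition.

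Another line of work treats the MHE update as a proximal step \cite{krishnan,gharbi}. The closest in method to the present paper is the proximity MHE of Gharbi, Gharesifard and Ebenbauer \cite{gharbi}. There, convexity is used to show that, for noise-free data, the optimization does not move the estimate away from the true state. The decay of the error is supplied by a Luenberger observer in the {\em a priori} estimate. This does not settle the case of DMHE-2, whose {\em a priori} estimate is an open-loop prediction. For an unstable plant, the decay has to come from the optimization itself.

Motivated by this difference, we use convexity in the same spirit, but keep the disturbances and the noise as coordinates alongside the state. The estimate is then the nearest point of a convex set that contains the true trajectory. The classical optimality condition for a nearest point bounds the errors in all coordinates at once, and the optimal cost never has to be estimated.

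One correction is unavoidable. In the condition printed in \cite[Theorem~5]{li}, $\lambda_{\min}$ and $\lambda_{\max}$ are interchanged, and the statement is false in that form (Section~\ref{sec:case}). We prove the theorem that the argument in \cite{li} supports, under the hypotheses that this argument uses: closed convex constraints satisfied by the true trajectory, and iterations run to convergence. Our version, Theorem~\ref{thm:main}, has the best possible constant $1$ in place of $8$. The convergence criteria and the stability result for DMHE-1 in \cite[Theorems~2--4]{li} are recovered along the way. No result of the cited papers is used in the proofs.

\section{Preliminaries}
\subsection{Notation}
We write $\{x\}_a^b=\col(x_a,\ldots,x_b)$ for a stacked sequence and $\|x\|_M=(x^\T Mx)^{1/2}$. For symmetric matrices, $M\prec M'$ (respectively $M\preceq M'$) means that $M'-M$ is positive definite (respectively semidefinite). The symbols $\lambda_{\min}$, $\lambda_{\max}$ and $\rho$ stand for the extreme eigenvalues and the spectral radius.

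\subsection{System description}
The plant is
\begin{equation}\label{model}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with known input $u_k$, disturbance $w_k$ and measurement noise $v_k$. The state $x_k=\col(x_k^1,\ldots,x_k^n)$ and the disturbance $w_k=\col(w_k^1,\ldots,w_k^n)$ are partitioned among $n$ subsystems.

Fix a horizon $N\ge1$. At sampling instant $k\ge N$ the estimation window starts at $t=k-N$, and we index all quantities by $t$. Let $O=\col(C,CA,\ldots,CA^N)$. Let $\Gamma$ be the block matrix whose $(j,l)$ block, for $0\le j\le N$ and $0\le l<N$, is $CA^{j-l-1}$ if $j>l$ and zero otherwise. Define
\[
Y_t=\{y\}_t^{t+N}-\Gamma\{Bu\}_t^{t+N-1},\qquad
d_t=\col\big(\{w\}_t^{t+N-1},\{v\}_t^{t+N}\big),\qquad L=[\,\Gamma,\ I\,].
\]
By \eqref{model}, the known vector $Y_t$ satisfies
\begin{equation}\label{data}
Y_t=Ox_t+Ld_t .
\end{equation}

\subsection{Centralized moving horizon estimation}
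Let $P=\diag\{P_1,\ldots,P_n\}$, $Q=\diag\{Q_1,\ldots,Q_n\}$ and $R$ be positive definite weights. Set $\bQ=I_N\otimes Q$, $\bR=I_{N+1}\otimes R$ and $W=\diag\{\bQ,\bR\}$. Centralized MHE (CMHE) chooses $\hat x$ and $\hat d=\col(\{\hat w\}_t^{t+N-1},\{\hat v\}_t^{t+N})$ by solving
\begin{subequations}\label{cmhe}
\begin{align}
\min_{\hat x,\,\hat d}\quad &\tfrac12\|\hat x-\bar x_t\|_{P^{-1}}^2+\tfrac12\|\hat d\|_{W^{-1}}^2\label{cost}\\
\text{s.t.}\quad &O\hat x+L\hat d=Y_t,\label{fit}\\
&\hat x^i\in\mathbb X^i,\quad \hat w_j^i\in\mathbb W^i\quad\text{for all } i,j.
\end{align}
\end{subequations}
The solution is denoted by $(\hat x_t,\hat d_t)$. The initial guess $\bar x_0$ is arbitrary, and $\bar x_t=A\hat x_{t-1}+Bu_{t-1}$ for $t\ge1$. The errors $e_t=\hat x_t-x_t$ and $\bar e_t=\bar x_t-x_t$ are therefore related by
\begin{equation}\label{prior}
\bar e_t=Ae_{t-1}-w_{t-1},\qquad t\ge1.
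\end{equation}

\begin{assumption}\label{as:sets}
The sets $\mathbb X^i$ and $\mathbb W^i$ are closed and convex, and $x_k^i\in\mathbb X^i$, $w_k^i\in\mathbb W^i$ for all $i$ and $k$.
\end{assumption}

In \cite{li}, the first part is used in the proof of Theorem~4, and the second is used to bound the optimal cost in the proof of Theorem~5. By Assumption~\ref{as:sets} and \eqref{data}, the feasible set of \eqref{cmhe} is closed and convex and contains $(x_t,d_t)$. In particular, the solution exists and is unique.

\section{Two DMHE designs}
We recall the schemes of \cite{li} in compact form. The variables of subsystem $i$ are
\[
z^i=\col\big(\hat x^i,\{\hat w^i\}_t^{t+N-1}\big)\in\mathbb Z^i=\mathbb X^i\times(\mathbb W^i)^N .
\]
Put $z=\col(z^1,\ldots,z^n)$ and $\mathbb Z=\mathbb Z^1\times\cdots\times\mathbb Z^n$. Eliminating $\hat v$ through \eqref{fit} turns \eqref{cost} into a quadratic function $\Phi_t(z)$, whose minimizer $z^*$ over $\mathbb Z$ is the CMHE solution. The Hessian $H$ of $\Phi_t$ is positive definite and independent of $t$. Let $D=\diag\{H_{11},\ldots,H_{nn}\}$ be its block diagonal part with respect to the subsystems.

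In iteration $p$ of DMHE-2, each estimator optimizes its own variables while the others are held at their previous values:
\begin{equation}\label{dmhe}
z^{i,[p]}=\arg\min_{z^i\in\mathbb Z^i}\Phi_t\big(z^{1,[p-1]},\ldots,z^i,\ldots,z^{n,[p-1]}\big),\qquad i=1,\ldots,n.
\end{equation}
This is problem (11) of \cite{li}, whose objective differs only by terms independent of $z^i$. DMHE-1 is the special case in which $\mathbb X^i$ and $\mathbb W^i$ are whole spaces. The stability theorems of \cite{li} concern the estimate after infinitely many iterations, which we formalize as follows.

\begin{assumption}\label{as:limit}
At every sampling instant, $z^{[p]}$ converges as $p\to\infty$, and its limit is taken as the estimate.
\end{assumption}

\section{Stability analysis}
We use the elementary first-order optimality condition. A point $a^*$ of a convex set $K$ minimizes a differentiable convex function $f$ over $K$ if and only if
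\begin{equation}\label{foc}
(a-a^*)^\T\nabla f(a^*)\ge0\qquad\text{for all }a\in K.
\end{equation}
Indeed, the left side is the derivative of $f$ at $a^*$ along the segment toward $a$, and by convexity it is at most $f(a)-f(a^*)$.

\subsection{Convergence of the iterative DMHE}
The first theorem reduces both schemes to CMHE. Its proof is the usual contraction argument for projection methods (cf.\ \cite[Chapter~3]{bertsekas}), which is brief because $\Phi_t$ is quadratic.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:sets} hold. If the iterates \eqref{dmhe} converge, then their limit is $z^*$. They converge from every starting point if $\theta=\rho(I-D^{-1}H)<1$, and in particular if $\lambda_{\max}(H)<2\lambda_{\min}(D)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Summing \eqref{foc} over the $n$ local problems gives
\begin{equation}\label{local}
(z-z^{[p]})^\T\big(\nabla\Phi_t(z^{[p-1]})+D(z^{[p]}-z^{[p-1]})\big)\ge0\qquad\text{for all }z\in\mathbb Z.
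\end{equation}
If the iterates converge, the limit lies in $\mathbb Z$ and, by \eqref{local}, satisfies \eqref{foc} for $\Phi_t$. Hence it equals $z^*$.

Next let $\epsilon_p=z^{[p]}-z^*$. Take $z=z^*$ in \eqref{local} and add the inequality $\epsilon_p^\T\nabla\Phi_t(z^*)\ge0$. Since $\nabla\Phi_t(z^{[p-1]})-\nabla\Phi_t(z^*)=H\epsilon_{p-1}$, we obtain
\[
\|\epsilon_p\|_D^2\le\epsilon_p^\T(D-H)\epsilon_{p-1}\le\theta\,\|\epsilon_p\|_D\|\epsilon_{p-1}\|_D .
\]
The last step holds because $I-D^{-1}H$ is similar to the symmetric matrix $I-D^{-1/2}HD^{-1/2}$, whose norm is therefore $\theta$. Thus $\|\epsilon_p\|_D\le\theta^p\|\epsilon_0\|_D$. Finally, $\lambda_{\max}(H)<2\lambda_{\min}(D)$ implies $0\prec H\prec2D$, that is, $\theta<1$.
\end{proof}

\begin{rmk}
The condition $\theta<1$ is the criterion given for DMHE-1 in \cite[Theorem~2]{li}, so that criterion also serves for DMHE-2. The eigenvalue condition is the one in \cite[Theorem~4]{li}, where $\bR$ on the left side should read $\bR^{-1}$.
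\end{rmk}

\subsection{Stability of the unconstrained DMHE (DMHE-1)}
Define
\[
S=O^\T(LWL^\T)^{-1}O=O^\T(\bR+\Gamma\bQ\Gamma^\T)^{-1}O .
\]
The following standard least-squares fact says that $\|e\|_S$ is the size of the smallest disturbance and noise that can hide a state error $e$ from the measurements.

\begin{lemma}\label{lem:min}
For every vector $e$, $\ \min\{\|\delta\|_{W^{-1}}: Oe+L\delta=0\}=\|e\|_S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
The vector $\delta_0=-WL^\T(LWL^\T)^{-1}Oe$ solves the equation, and $\|\delta_0\|_{W^{-1}}=\|e\|_S$. Every solution has the form $\delta_0+\eta$ with $L\eta=0$. Then $\delta_0^\T W^{-1}\eta=0$, so adding $\eta$ cannot decrease the norm.
\end{proof}

The lemma gives \cite[Theorem~3]{li} at once. This result is not needed for the constrained case.

\begin{theorem}\label{thm:unc}
Consider DMHE-1 under Assumption~\ref{as:limit}, with $w\equiv0$ and $v\equiv0$. Then
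\[
e_t=(P^{-1}+S)^{-1}P^{-1}A\,e_{t-1},\qquad t\ge1 .
\]
Hence $e_t\to0$ if $\rho\big((P^{-1}+S)^{-1}P^{-1}A\big)<1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
By Theorem~\ref{thm:conv}, the estimate solves \eqref{cmhe}. With $e=\hat x-x_t$, the only constraint is $Oe+L\hat d=0$. By \eqref{prior} and Lemma~\ref{lem:min}, $e_t$ minimizes $\|e-Ae_{t-1}\|_{P^{-1}}^2+\|e\|_S^2$. Setting the gradient to zero gives the recursion.
\end{proof}

\subsection{Stability of the constrained DMHE (DMHE-2)}
The stability condition of \cite{li} involves the matrices
\[
\Omega=A^\T P^{-1}A,\qquad \Xi=P^{-1}+O^\T\big(\bR+\tfrac12\Gamma\bQ\Gamma^\T\big)^{-1}O .
\]
It is printed as $8\lambda_{\min}(\Omega)<\lambda_{\max}(\Xi)$. The proof there ends with $\|e_t\|_\Xi^2\le8\|e_{t-1}\|_\Omega^2$ for $w\equiv0$, $v\equiv0$. This gives $e_t\to0$ under the corrected condition
\begin{equation}\label{corrected}
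8\lambda_{\max}(\Omega)<\lambda_{\min}(\Xi),
\end{equation}
or more generally when $8\Omega\prec\Xi$. The next theorem covers both cases. Let
\[
\Theta=P^{-1}+2S,\qquad \kappa=\max_{e\ne0}\frac{\|e\|_\Omega}{\|e\|_\Theta}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sets} and~\ref{as:limit}, the estimation error of DMHE-2 satisfies
\begin{equation}\label{bound}
\|e_t\|_\Theta\le\kappa\|e_{t-1}\|_\Theta+\|w_{t-1}\|_{P^{-1}}+\sqrt2\,\|d_t\|_{W^{-1}},\qquad t\ge1.
\end{equation}
If $\Omega\prec\Theta$, then $\kappa<1$ and DMHE-2 is asymptotically stable: for $w\equiv0$ and $v\equiv0$,
\begin{equation}\label{decay}
\|e_t\|_\Theta\le\kappa^t\,\|\bar x_0-x_0\|_{P^{-1}},
\end{equation}
and for bounded $w$ and $v$ the error is bounded. The condition $\Omega\prec\Theta$ holds whenever $\Omega\prec\Xi$. In particular, it holds under \eqref{corrected}, even with $8$ replaced by $1$.
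\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:conv}, the estimate solves \eqref{cmhe}. Let $\delta=\hat d_t-d_t$. The true pair $(x_t,d_t)$ is feasible, so \eqref{foc} with $a=(x_t,d_t)$ gives
\begin{equation}\label{key}
e_t^\T P^{-1}(e_t-\bar e_t)+\delta^\T W^{-1}(\delta+d_t)\le0 .
\end{equation}
Let $V=\big(\|e_t\|_{P^{-1}}^2+2\|\delta\|_{W^{-1}}^2\big)^{1/2}$. Double \eqref{key}, and use $2e_t^\T P^{-1}\bar e_t\le\|e_t\|_{P^{-1}}^2+\|\bar e_t\|_{P^{-1}}^2$ and then the Cauchy--Schwarz inequality:
\begin{equation}\label{quad}
V^2\le\|\bar e_t\|_{P^{-1}}^2-2\delta^\T W^{-1}d_t\le\|\bar e_t\|_{P^{-1}}^2+\sqrt2\,V\|d_t\|_{W^{-1}} .
\end{equation}
Subtracting \eqref{data} from \eqref{fit} gives $Oe_t+L\delta=0$, so $\|e_t\|_S\le\|\delta\|_{W^{-1}}$ by Lemma~\ref{lem:min}. Therefore
\begin{equation}\label{step}
\|e_t\|_\Theta\le V\le\|\bar e_t\|_{P^{-1}}+\sqrt2\,\|d_t\|_{W^{-1}},\qquad t\ge0 .
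\end{equation}
The second inequality is clear if $V\le\|\bar e_t\|_{P^{-1}}$, and otherwise follows on dividing \eqref{quad} by $V$.

Inserting \eqref{prior} into \eqref{step} yields \eqref{bound}. If $\Omega\prec\Theta$, then $\kappa<1$ by definition. Iterating \eqref{bound}, with \eqref{step} at $t=0$, gives \eqref{decay} and the boundedness claim. Lastly, $\bR+\frac12\Gamma\bQ\Gamma^\T\succeq\frac12(\bR+\Gamma\bQ\Gamma^\T)$, so $\Xi\preceq\Theta$.
\end{proof}

\begin{rmk}
The estimate for noisy data that appears inside the proof in \cite{li} is also recovered. Using $\sqrt2\,V\|d_t\|_{W^{-1}}\le\frac12V^2+\|d_t\|_{W^{-1}}^2$ in \eqref{quad}, we find
\[
\|e_t\|_\Xi^2\le V^2\le4\|e_{t-1}\|_\Omega^2+4\|w_{t-1}\|_{P^{-1}}^2+2\|d_t\|_{W^{-1}}^2 .
\]
In \cite{li}, both coefficients $4$ are $8$, and the last term is replaced by an upper bound for it.
\end{rmk}

\begin{rmk}
Observability, which is assumed in \cite{li}, is not needed as a separate hypothesis. Its role is to make the condition attainable: if $O$ has full column rank, then $S\succ0$, and $\Omega\prec\Theta$ holds once $P$ is multiplied by a large enough scalar. Convergence of the iterations must still be checked for the resulting $P$.
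\end{rmk}

\begin{rmk}
The proof of Theorem~\ref{thm:main} uses only that the estimate minimizes \eqref{cost} over a convex set of solutions of \eqref{fit} that contains $(x_t,d_t)$. It therefore also applies when $\mathbb X^i$ is imposed on every state in the window, provided the scheme returns the centralized minimizer. Theorem~\ref{thm:conv}, like the convergence proof in \cite{li}, requires the product structure of $\mathbb Z$ and does not cover such coupled constraints.
\end{rmk}

\section{Case study on a two-state system}\label{sec:case}
\subsection{System description}
Consider two scalar subsystems with
\[
A=\diag\{a,b\},\quad B=0,\quad C=P=Q=I,\quad R=rI,\quad N=1,\quad \mathbb X^i=\mathbb R,\quad\mathbb W^i=[-1,1],
\]
where $a,r>0$. Let the true state, the disturbances and the noise be zero, and let $\bar x_0^1\neq0$. The system is observable and Assumption~\ref{as:sets} holds. The subsystems are decoupled, so $H=D$, one iteration reaches the CMHE solution, and Assumption~\ref{as:limit} holds too. The first estimator minimizes
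\[
(\hat x-\bar x_t^1)^2+\hat w^2+\frac{\hat x^2+(a\hat x+\hat w)^2}{r},\qquad |\hat w|\le1 .
\]
For fixed $\hat x$, the best $\hat w$ is $-a\hat x/(r+1)$ clipped to $[-1,1]$. At the optimum we thus have $a\hat x+\hat w=sa\hat x$ for some $s\in[0,1]$, and stationarity in $\hat x$ reads $\bar x_t^1=\big(1+(1+sa^2)/r\big)\hat x$. Consequently $e_0^1\ne0$ and
\begin{equation}\label{growth}
|e_t^1|\ge\frac{ar}{r+1+a^2}\,|e_{t-1}^1|,\qquad t\ge1 .
\end{equation}

\subsection{Results for DMHE-2}
First, the printed condition is not sufficient. Take $a=2$, $b=0$ and $r=7$. Then $\lambda_{\min}(\Omega)=0$, so $8\lambda_{\min}(\Omega)<\lambda_{\max}(\Xi)$. By \eqref{growth}, however, $|e_t^1|$ grows by a factor of at least $7/6$ at every step.

Second, the constant $1$ cannot be lowered. Given $c\in(0,1)$, take $1<a=b<c^{-1/2}$ and $r>(1+a^2)/(a-1)$. Then $c\lambda_{\max}(\Omega)=ca^2<1\le\lambda_{\min}(\Xi)$, while the factor in \eqref{growth} exceeds $1$.

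Third, Theorem~\ref{thm:main} applies in cases that \eqref{corrected} excludes. For $a=b=1$ and $r\ge1$ we have $\Omega=I\prec\Xi\prec3I$. Condition \eqref{corrected} fails, and Theorem~\ref{thm:main} shows that the error decays geometrically.

\section{Conclusions}
The stability of constrained iterative DMHE was derived from the first-order optimality condition at the true trajectory and a minimum-norm formula. The proof requires closed convex constraints that the true trajectory satisfies, and iterations that are run to convergence. In this setting it establishes the corrected form of the main theorem of \cite{li}, with the factor $8$ replaced by the optimal factor $1$. The printed form was shown to be false. Stability with a finite number of iterations was not addressed.

\end{document}
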